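# Dig-DEC Is Tight up to a Square: A Transport Coefficient and a Lower Bound for Model-Free Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Wei and Zimmert introduced Dig-DEC, a decision-estimation coefficient (DEC) whose regret bound depends on the number of value functions and not on the number of models. They gave no matching lower bound. We determine how far their guarantee can be improved in the stochastic setting.

Dig-DEC credits a policy with the Bellman error of a hypothesis drawn independently of the true model. We replace the independent draw by the best coupling, and show that the resulting *transport DEC* is achievable with polylogarithmic overhead. We then prove a matching lower bound. The existing model-free DEC guarantees survive when models with the same value function are mixed and when the errors of wrong hypotheses grow. Among guarantees with this property, ours attains every achievable rate $CT^\alpha$ with $\alpha\ge 1/2$, up to polylogarithmic factors that do not involve the model class.

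The largest possible gain over Dig-DEC is a square. Any average regret certified by the transport DEC after $T$ rounds is certified by Dig-DEC after $T^2$ rounds, up to logarithms of $T$ and of the number of policies. Conversely, we construct two-step MDPs with $m$ value functions whose minimax regret is $\widetilde\Theta(\sqrt m)$, while the Dig-DEC bound is $\widetilde\Omega(m)$ for every admissible estimation function. We also answer a question of Liu et al. by showing that regularization alone can give exponentially better bounds than optimism.

## 1 Introduction

The DEC of Foster et al. (2021, 2023a) bounds the regret of interactive decision making from both sides. Its upper bound pays for $\log|\mathcal M|$, where $\mathcal M$ is the model class. This is prohibitive in reinforcement learning with value-function approximation.

Three model-free coefficients pay only for $\log|\Phi|$, where $\Phi$ indexes the value functions. The optimistic DEC (Foster et al., 2023b) measures exploration by Bellman error. The aggregated DEC (Liu et al., 2025a) measures it by mutual information with the value function. Dig-DEC (Liu et al., 2025b) adds the two measures and improves on both.

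Lower bounds have not kept pace. They are known when an adversary may change the model in every round (Foster et al., 2022; Chen and Rakhlin, 2025), but the coefficients there have no Bellman-error term. Sun et al. (2019) separate model-free from model-based learning on a particular class. Xu (2026) gives upper and lower bounds through multi-round recursions, which match under additional conditions. These results do not say whether Dig-DEC extracts all that Bellman errors offer.

We answer this question as follows.

- **A smaller coefficient.** The transport DEC never exceeds Dig-DEC. It is achieved with polylogarithmic overhead for both average and squared estimation errors (Theorem 4).
- **A matching lower bound.** For every class, we build a class with the same optimal policies and values, no less informative observations, and comparable or larger estimation errors. On it, every algorithm pays for the transport DEC (Theorem 5 and Corollary 6).
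- **The exact limit of improvement.** The transport DEC can save a square root over Dig-DEC (Theorem 7). Up to logarithmic factors, it never saves more (Theorem 9).
- **Regularization versus optimism.** The optimistic DEC admits no such polynomial comparison, even against the regularization-only variant of Dig-DEC (Theorem 10).

As in the work above, "model-free" describes the regret bound and carries no computational claim. Our general lower bound concerns a class derived from the given one. Lemma 8 shows that some such step is unavoidable.

## 2 Preliminary

We use the stochastic version of decision making with structured observations. The sets of models $\mathcal M$, policies $\Pi$ and observations $\mathcal O$ are finite. The sizes of $\mathcal M$ and $\mathcal O$ enter none of our bounds.

A model $M$ assigns a law $M(\cdot|\pi)$ on $\mathcal O$ to each policy. Distinct models may assign the same laws. For a known reward map $r:\mathcal O\to[0,1]$, let
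$$V_M(\pi)=\mathbb E^{\pi,M}[r(o)],\qquad g_M(\pi)=\max_{\pi'}V_M(\pi')-V_M(\pi).$$
In each of $T\ge2$ rounds, the learner picks $\pi_t$ and sees $o_t\sim M^\star(\cdot|\pi_t)$, for a fixed unknown $M^\star\in\mathcal M$. Its regret is $\mathrm{Reg}=\sum_t g_{M^\star}(\pi_t)$. All logarithms are natural.

### 2.1 Model-Free Coefficients

A partition $\Phi$ divides $\mathcal M$ into *infosets*. The models in an infoset $\phi$ share an optimal policy $\pi_\phi$ and an optimal value $V_\phi$. We write $\phi(M)$ for the infoset of $M$. In an MDP, a round is an episode, and $\Phi$ groups models by their optimal $Q$-function $f_\phi$.

A divergence $\bar D^\pi(\psi\|M)\in[0,1]$ measures the error of infoset $\psi$ under policy $\pi$ in model $M$. We call $\mathfrak P=(\mathcal M,\Pi,\mathcal O,r,\Phi,\bar D)$ a *problem*.

For $\nu\in\Delta(\mathcal M)$, let $\nu_\Phi$ be its marginal on infosets and let $g_\nu=\mathbb E_{M\sim\nu}\,g_M$. Let $I_\nu(\pi)$ be the mutual information between $\phi(M)$ and $o$ when $M\sim\nu$ and $o\sim M(\cdot|\pi)$. Dig-DEC is
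$$
\mathsf{dig}_\eta=\sup_{\rho\in\Delta(\Phi)}\min_{p\in\Delta(\Pi)}\max_{\nu}\ \mathbb E_{\pi\sim p}\Big[g_\nu(\pi)-\frac1\eta\Big(I_\nu(\pi)+\mathrm{KL}(\nu_\Phi,\rho)+\mathbb E_{\psi\sim\rho,\,M\sim\nu}\bar D^\pi(\psi\|M)\Big)\Big]. \tag{1}
$$
Three other coefficients are obtained by editing (1).

- The aggregated DEC $\mathsf{dec}^\Phi_\eta$ omits $\bar D$.
- The regularization-only coefficient $\mathsf{rdec}_\eta$ omits $I_\nu$.
- The optimistic DEC $\mathsf{odec}_\eta$ omits both $I_\nu$ and the KL term. It also replaces $g_\nu(\pi)$ by $\mathbb E_{\psi\sim\rho}V_\psi-\mathbb E_{M\sim\nu}V_M(\pi)$.

To compare coefficients separately from estimation overheads, we write
$$\mathrm{Bd}_{\mathsf c}(T)=\inf_{0<\eta\le1}\{T\mathsf c_\eta+1/\eta\}.$$

### 2.2 Results and Open Questions in Liu et al. (2025b)

Liu et al. prove an expected regret bound of $T\,\mathsf{dig}_\eta$ plus an estimation term divided by $\eta$. That term has order $N\log|\Phi|\,T^{1/3}$ for average errors and $\log^2|\Phi|$ for squared errors (their Theorems 6, 7 and 11). They also show $\mathsf{dig}_\eta\le\min\{\mathsf{dec}^\Phi_\eta,\ \mathsf{odec}_\eta+\eta\}$.

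Their Section 7 leaves the fundamental limits of model-free learning open. Their Section 6 asks whether regularization alone can strictly improve on optimism. We address both questions in the stochastic setting.

## 3 Settings and Assumptions

### 3.1 The Divergence

Every problem below satisfies one of two assumptions. They are the stochastic cases of Assumptions 5 and 6 of Liu et al. (2025b).

**Assumption 1 (average error).** Functions $\ell_1,\dots,\ell_H:\Phi\times\mathcal O\to[-B,B]^N$ satisfy $\mathbb E^{\pi,M}[\ell_h(\phi(M);o)]=0$ for all $\pi,M,h$. The divergence is
$$\bar D^\pi(\psi\|M)=\max_{j\le N}\frac1{B^2H}\sum_h\big(\mathbb E^{\pi,M}[\ell_h(\psi;o)_j]\big)^2 .$$

**Assumption 2 (squared error).** We are given functions $\xi_1,\dots,\xi_H:\Phi^2\times\mathcal O\to[0,B^2]$. Each model has a map $\mathcal T_M:\Phi\to\Phi$ that fixes $\phi(M)$. The differences $Z_h(\psi',\psi)=\xi_h(\psi',\psi;o)-\xi_h(\mathcal T_M\psi,\psi;o)$ satisfy $\mathbb E^{\pi,M}[Z_h^2]\le4B^2\,\mathbb E^{\pi,M}[Z_h]$ for all arguments. The divergence is
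$$\bar D^\pi(\psi\|M)=\frac1{B^2H}\sum_h\mathbb E^{\pi,M}[Z_h(\psi,\psi)].$$
In this case we set $N=1$.

The first assumption covers the *average Bellman error*, given by $\ell_h=f_\psi(s_h,a_h)-r_h-\max_af_\psi(s_{h+1},a)$. The second covers the squared Bellman error under Bellman completeness.

### 3.2 Dominating Problems

The coefficients of Section 2.1 see a problem only through averages within infosets. They also use information and errors only through lower bounds. The next definition records this.

**Definition 1.** Let $\mathfrak P'$ have the same policies as $\mathfrak P$, and infosets indexed by some $\Phi'\subseteq\Phi$. Suppose it satisfies the same assumption, with $N$ and $H$ no larger. We say that $\mathfrak P'$ *dominates* $\mathfrak P$ if each of its models $M'$, with index $\phi$, has a distribution $\mu_{M'}$ on the models of $\phi$ such that, for all $\pi$ and all $\psi\in\Phi'$:

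1. $V_{M'}(\pi)=\mathbb E_{M\sim\mu_{M'}}V_M(\pi)$.
2. A randomized map that does not depend on $M'$ turns a draw from $M'(\cdot|\pi)$ into a draw from $\mathbb E_{M\sim\mu_{M'}}M(\cdot|\pi)$.
3. $\bar D'^{\pi}(\psi\|M')\ge\frac1{16}\mathbb E_{M\sim\mu_{M'}}\bar D^\pi(\psi\|M)$.

The *model-free minimax regret* of $\mathfrak P$ is
$$\mathfrak R(T)=\sup_{\mathfrak P'\text{ dominating }\mathfrak P}\ \inf_{\text{learners for }\mathfrak P'}\ \max_{M'}\ \mathbb E[\mathrm{Reg}].$$

The learner here knows $\mathfrak P'$ and is otherwise unrestricted. The constant $1/16$ leaves room for bounded noise.

**Lemma 2.** If $\mathfrak P'$ dominates $\mathfrak P$, then $\mathsf c_\eta(\mathfrak P')\le\mathsf c_{16\eta}(\mathfrak P)$. This holds for every coefficient $\mathsf c$ of Section 2.1 and for $\mathsf{tdec}$ below.

Each existing model-free DEC guarantee is therefore, up to a constant, an upper bound on $\mathfrak R(T)$. We seek the best such bound.

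## 4 General Framework

For $\phi$ in the support of $\nu_\Phi$, put $d_\nu^\pi(\psi,\phi)=\mathbb E_{M\sim\nu(\cdot|\phi)}\bar D^\pi(\psi\|M)$. Note that $d^\pi_\nu(\phi,\phi)=0$. Define
$$P_\nu(\pi)=\mathbb E_{(\psi,\phi)\sim\nu_\Phi\otimes\nu_\Phi}\,d^\pi_\nu(\psi,\phi),\qquad W_\nu(\pi)=\max_{\gamma}\ \mathbb E_{(\psi,\phi)\sim\gamma}\,d^\pi_\nu(\psi,\phi),$$
where $\gamma$ ranges over the couplings of $\nu_\Phi$ with itself. Dig-DEC amounts to using the independent coupling.

**Lemma 3.** Let $\mathsf{pdec}_\eta=\max_\nu\min_\pi\{g_\nu(\pi)-\frac1\eta(I_\nu(\pi)+P_\nu(\pi))\}$. Then
$$\mathsf{pdec}_\eta\le\mathsf{dig}_\eta\le\mathsf{pdec}_{2\eta}.$$
The same holds for $\mathsf{rdec}$ once $I_\nu$ is omitted.

The *transport DEC* uses the best coupling:
$$\mathsf{tdec}_\eta=\sup_\nu\min_\pi\Big\{g_\nu(\pi)-\frac1\eta\big(I_\nu(\pi)+W_\nu(\pi)\big)\Big\}.$$
Point masses show that $\mathsf{tdec}_\eta\ge0$. Lemma 3 gives $\mathsf{tdec}_\eta\le\mathsf{dig}_\eta$.

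If $d^\pi_\nu$ is a squared metric, the triangle inequality gives $W_\nu\le4P_\nu$. The coupling matters here because Bellman errors need not satisfy a triangle inequality.

### 4.1 The Upper Bound

Set $\iota=25\log(2NH|\Phi|^2T)$. A *batch* has random length
$$n=\min\{T,\lceil\iota/\omega\rceil\},\qquad \omega\sim\mathrm{Unif}(0,1].$$
Its outcome $y$ consists of $n$ independent observations of one policy. An *update rule* $U$ maps each outcome to a distribution on $\Phi$ whose entries are at least $1/(T|\Phi|)$. Define
$$\Lambda_\rho(\pi,U;M)=g_M(\pi)-\frac4\eta\,\mathbb E^{\pi,M}\Big[\log\frac{U(\phi(M)|y)}{\rho(\phi(M))}\Big].$$

> **Algorithm 1.** Let $\rho_1$ be uniform on $\Phi$. For $k=1,2,\dots$, until $T$ rounds have been played:
>
> 1. Find a distribution $p_k$ over pairs $(\pi,U)$ that minimizes $\max_M\mathbb E_{p_k}\Lambda_{\rho_k}(\pi,U;M)$.
> 2. Draw $(\pi_k,U_k)\sim p_k$. Run $\pi_k$ for one batch, of independently drawn length $n_k$, and observe $y_k$.
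> 3. Set $\rho_{k+1}=U_k(\cdot|y_k)$.

This is the information-ratio method of Lattimore and György (2021), Xu and Zeevi (2023) and Liu et al. (2025a), applied to batches. The heavy-tailed length follows Levin's work-investment strategy (see Goldreich, 2014). The algorithm never evaluates an estimation function.

**Theorem 4.** Let $\mathrm{Est}=8\iota+4\iota\log(eT)\log|\Phi|$. Under either assumption, Algorithm 1 satisfies
$$\mathbb E[\mathrm{Reg}]\le2T\,\mathsf{tdec}_\eta+\mathrm{Est}/\eta .$$

The idea is that a batch refutes $\psi$ with probability roughly $\bar D^\pi(\psi\|M^\star)$ or more, and almost never refutes the truth. A coupling says who inherits the weight of a refuted hypothesis. The independent coupling spreads that weight proportionally. The best coupling sends it to the hypotheses that predicted the refutation.

Theorem 4 also removes the $T^{1/3}$ overhead for average errors. Dig-DEC bounds of order $\eta$ and $\sqrt\eta$ now give regret of order $\sqrt T$ and $T^{2/3}$, in place of $T^{2/3}$ and $T^{7/9}$. Square-root regret without completeness was already known in special cases (Dong et al., 2020; Liu et al., 2025a).

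### 4.2 The Lower Bound

**Theorem 5.** Let $\Delta\in(0,1)$ and $L=\log(2/\Delta)$. Suppose that $\mathsf{tdec}_\eta>\Delta\ge1024\,\eta L$. Then there is a horizon $t\le1/(64\eta L\Delta)$ with
$$\mathfrak R(t)\ge\frac1{100}\sqrt{\frac{t\Delta}{\eta L}}.$$

The proof uses Kantorovich duality. It provides a potential $u_\pi$ of mean at most $W_\nu(\pi)$ such that $u_\pi(\psi)+u_\pi(\phi)\ge d^\pi_\nu(\psi,\phi)$. We attach a regression task in which infoset $\phi$ has a signal of size $\sqrt{u_\pi(\phi)}$ in its own orthogonal direction. This creates all the required errors while revealing only $O(W_\nu(\pi))$ information.

The remaining change of measure follows the approach of Foster et al. (2021, 2023a). Up to an affine rescaling of values, the hard problem is a Bellman-complete class of two-step MDPs (Appendix B.3).

**Corollary 6.** We have $\mathfrak R(T)\le16\,\mathrm{Est}\cdot\mathrm{Bd}_{\mathsf{tdec}}(T)$. Conversely, let $C\ge1$ and $\alpha\in[\frac12,1)$. If $\mathfrak R(t)\le Ct^\alpha$ for all $t\le T$, then
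$$\mathrm{Bd}_{\mathsf{tdec}}(T)\le202\,C\,T^\alpha\sqrt{\log(2T)}.$$

Thus Algorithm 1 recovers both the exponent $\alpha$ and the problem-dependent constant $C$. The loss is polylogarithmic and involves neither $|\mathcal M|$ nor $|\Pi|$.

## 5 Application: A Tournament MDP

The following class encodes a round-robin tournament with an unknown champion. Watching a matchday refutes the champion's opponent. It may also refute any other player except the champion.

Let $q$ be an odd prime, $G=\mathbb F_q^2$ and $m=|G|=q^2$. A model consists of a champion $i\in G$ and a table $\sigma:G\times G\to\{-1,0,1\}$ such that, for every $c$,
$$\sigma(c,i)=0,\qquad \sigma(c,c-i)\ne0\ \text{ whenever }c-i\ne i.$$
An episode has two steps.

1. The learner picks a matchday $c\in G$ and earns nothing. It moves to a state $z\in\{\pm1\}^G$ with independent coordinates and $\mathbb E z_j=\sigma(c,j)$.
2. It picks $a\in G$ and earns $\mathbf 1\{a=i\}(2+z_i)/4$.

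Let $\Pi$ be the set of pairs $(c,a)$. The optimal $Q$-function depends only on the champion:
$$f_i(s_1,c)=\tfrac12,\qquad f_i(z,a)=\mathbf 1\{a=i\}(2+z_i)/4 .$$
Hence $|\Phi|=m$ and $|\Pi|=m^2$, while $\log|\mathcal M|=\Theta(m^2)$.

**Theorem 7.** The tournament has the following properties.

(a) For every divergence satisfying Assumption 1 or 2,
$$\mathrm{Bd}_{\mathsf{dig}}(T)\ge\min\{T/5,\ m/(15\log m)\}.$$
The same bound holds for $\mathsf{odec}$ and $\mathsf{dec}^\Phi$.

(b) For the average Bellman error, $\mathsf{tdec}_\eta=0$ whenever $\eta\le1/(8\sqrt m)$. Algorithm 1 therefore achieves regret $O(\sqrt m\log^3(mT))$.

(c) Every algorithm has expected regret at least $\frac14\min\{T,\lfloor\sqrt m/6\rfloor\}$ on some model of the class.

At $T=m$, the three earlier guarantees are nearly linear in $T$, while the minimax regret is $\widetilde\Theta(\sqrt T)$. Part (a) concerns those guarantees for the value-function partition. It makes no claim about the realized regret of the earlier algorithms.

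The same example explains the need for Definition 1.

**Lemma 8.** Consider the subclass in which $\sigma(c,j)=0$ unless $j=c-i$. Its minimax regret is $O(\log m)$. Yet the full tournament dominates it, for the average Bellman error.

Consequently, no guarantee that is preserved under domination can be tight on every individual class.

## 6 Comparison with Prior Complexities

The gap in Theorem 7 is the largest possible.

**Theorem 9.** For every problem, every $\eta\le1$ and every integer $n\ge3$,
$$\mathsf{dig}_{\eta/(20n)}\le2\,\mathsf{tdec}_\eta+\frac{20\log(4|\Pi|)\log n}{n\eta}.$$
Consequently, for $T\ge3$,
$$\frac{\mathrm{Bd}_{\mathsf{dig}}(T^2)}{T^2}\le40\log(4|\Pi|)\log T\cdot\frac{\mathrm{Bd}_{\mathsf{tdec}}(T)}{T}.$$

Together with Corollary 6, this makes Dig-DEC a necessary condition. If $\mathfrak R(t)\le Ct^\alpha$ for all $t$, then
$$\mathrm{Bd}_{\mathsf{dig}}(T)=\widetilde O\big(C\,T^{(1+\alpha)/2}\log(4|\Pi|)\big).$$
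For example, if the model-free minimax regret is $\sqrt{dT}$, then $\mathrm{Bd}_{\mathsf{dig}}$ becomes nontrivial after about $d^2$ rounds. The tournament, with $d$ of order $\sqrt m$, shows that this many can be needed. Appendix D.2 shows that the dependence on $\log|\Pi|$ cannot be removed.

Optimism can lose much more than a square.

**Theorem 10.** For every $m\ge2$ there is a class of two-step MDPs with $|\Phi|=m+1$ and $|\Pi|=m$ such that, for the average Bellman error and all $\eta>0$,
$$\mathsf{rdec}_\eta\le4\eta,\qquad \mathsf{odec}_\eta\ge\frac12-\frac1{8m\eta}.$$

Here $\mathrm{Bd}_{\mathsf{rdec}}(T)\le4\sqrt T$, while $\mathrm{Bd}_{\mathsf{odec}}(T)\ge\min\{T/4,2m\}$. The optimistic bound stays linear for a number of rounds exponential in $\log(|\Phi||\Pi|)$.

## 7 Conclusion

Among guarantees preserved under domination, the transport DEC gives the optimal model-free rates of order $\sqrt T$ and above, up to polylogarithmic factors. Dig-DEC is within a square of it, and the square is attained.

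Our upper bound repeats a policy in a fixed model, so it does not cover adversarial rewards. Whether the best coupling can be exploited in the hybrid setting of Liu et al. (2025b) is left open.

# Appendices

## A Omitted Details in Section 3

**Proof of Lemma 2.** Given a distribution $\nu'$ on the models of $\mathfrak P'$, let $\nu=\mathbb E_{M'\sim\nu'}\mu_{M'}$. The two distributions have the same marginal on infosets.

By condition 1, $\pi_\phi$ remains optimal with value $V_\phi$, and expected values and gaps agree under $\nu$ and $\nu'$. By condition 2 and data processing, $I_{\nu'}\ge I_\nu$. By condition 3, every divergence term for $\nu'$ is at least $1/16$ of the corresponding term for $\nu$.

Fix any $\pi$ and any $\rho\in\Delta(\Phi')\subseteq\Delta(\Phi)$. Each objective at $(\nu',\eta)$ is then at most the corresponding objective at $(\nu,16\eta)$. Optimizing proves the claim. ∎

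## B Omitted Details in Section 4

### B.1 Proof of Lemma 3

The sum $I_\nu(\pi)+\mathrm{KL}(\nu_\Phi,\rho)$ equals $\mathbb E_\nu\log(1/\rho(\phi))$ minus the conditional entropy of $\phi$ given $o$. It is therefore convex in $\nu$. Restrict $\nu$ to the support of $\rho$ and apply the minimax theorem. This replaces $\min_p\max_\nu$ in (1) by $\max_\nu\min_\pi$. Taking $\rho=\nu_\Phi$ gives $\mathsf{dig}_\eta\ge\mathsf{pdec}_\eta$.

For the other direction, let $h(\psi)=\mathbb E_{M\sim\nu}\bar D^\pi(\psi\|M)\in[0,1]$. The Donsker–Varadhan inequality and $2^h\le1+h$ give
$$(\log2)P_\nu(\pi)\le\mathrm{KL}(\nu_\Phi,\rho)+\log\mathbb E_\rho2^h\le\mathrm{KL}(\nu_\Phi,\rho)+\mathbb E_\rho h .$$
So the penalty in (1) is at least $(I_\nu+P_\nu)/(2\eta)$. Both arguments remain valid without $I_\nu$. ∎

### B.2 Proof of Theorem 4

We use the standard elimination tests of Jiang et al. (2017) and Jin et al. (2021).

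**Lemma 11.** From $n$ observations of $\pi$ one can compute a set $E\subseteq\Phi$ with the following property. Under any $M$, with probability at least $1-1/T$, the set $E$ excludes $\phi(M)$ and contains every $\psi$ with $\bar D^\pi(\psi\|M)\ge\iota/n$.

*Proof.* Write $\lambda=\iota/25$.

Under Assumption 1, apply Hoeffding's inequality and a union bound. With probability at least $1-1/T$, the empirical means of all the $\ell_h(\psi;o)_j$ are accurate to $B\sqrt{2\lambda/n}$. By the triangle inequality, the plug-in divergence $\hat D$ then satisfies $|\hat D^{1/2}-\bar D^{1/2}|\le\sqrt{2\lambda/n}$. Take $E=\{\psi:\hat D(\psi)>2\lambda/n\}$.

Under Assumption 2, let $Z=\frac1{B^2H}\sum_hZ_h(\psi',\psi)$, with empirical mean $\hat Z$. Then $|Z|\le1$, and Jensen's inequality gives $\mathbb EZ^2\le4\mathbb EZ$. By Bernstein's inequality, with probability at least $1-1/T$, all pairs $(\psi',\psi)$ satisfy
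$$\hat Z\ge\mathbb EZ-\sqrt{8\lambda\,\mathbb EZ/n}-\frac{4\lambda}{3n}\ge\frac12\mathbb EZ-\frac{6\lambda}n .$$
Let $\hat\xi$ be the empirical mean of $\frac1{B^2H}\sum_h\xi_h$, and put $S(\psi)=\hat\xi(\psi,\psi)-\min_{\psi'}\hat\xi(\psi',\psi)$. For $\phi=\phi(M)$, we have $S(\phi)=-\min_{\psi'}\hat Z(\psi',\phi)\le6\lambda/n$. For any $\psi$,
$$S(\psi)\ge\hat Z(\psi,\psi)\ge\tfrac12\bar D^\pi(\psi\|M)-6\lambda/n.$$
Take $E=\{\psi:S(\psi)>6\lambda/n\}$. ∎

**Lemma 12.** Let $J_\nu(\pi)$ be the mutual information between $\phi(M)$ and a batch of $\pi$, for $M\sim\nu$. Then
$$I_\nu(\pi)+W_\nu(\pi)\le4J_\nu(\pi)+3\iota/T.$$

*Proof.* Apply Lemma 11 to the batch, and write $D=\bar D^\pi(\psi\|M)$. If $D\ge\iota/T$, the event $\omega\le D$ implies $n\ge\iota/D$. Hence
$$\Pr_M[\psi\in E]\ge D-\iota/T,\qquad \Pr_M[\phi(M)\in E]\le1/T. \tag{2}$$
The first bound is trivial when $D<\iota/T$.

Let $\gamma$ attain $W_\nu(\pi)$, and let $\gamma(E|\phi)$ be the conditional probability that $\psi\in E$. Put
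$$h(\phi,E)=1+\tfrac12\big(\gamma(E|\phi)-\mathbf 1\{\phi\in E\}\big).$$
Both marginals of $\gamma$ equal $\nu_\Phi$. Therefore $\nu_\Phi(\cdot)h(\cdot,E)$ is a probability distribution for every $E$. Its KL divergence from the true posterior is nonnegative, which gives $J_\nu(\pi)\ge\mathbb E\log h(\phi(M),E)$. This is the variational bound of Barber and Agakov (2003).

Whether or not $\phi\in E$, concavity of the logarithm gives $\log h\ge\frac25\gamma(E|\phi)-\mathbf 1\{\phi\in E\}$. By (2),
$$J_\nu(\pi)\ge\tfrac25\big(W_\nu(\pi)-\iota/T\big)-1/T\ge\tfrac25W_\nu(\pi)-\iota/T .$$
A batch contains at least one observation, so also $J_\nu(\pi)\ge I_\nu(\pi)$. Combining the two bounds proves the lemma. ∎

**Proof of Theorem 4.** Fix a strictly positive $\rho$. The vectors $\Lambda_\rho(\pi,U;\cdot)$ form a compact subset of $\mathbb R^{\mathcal M}$. By the minimax theorem on its convex hull, the minimum in step 1 is attained and equals $\max_\nu\min_{\pi,U}\mathbb E_{M\sim\nu}\Lambda_\rho(\pi,U;M)$.

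Given $\nu$ and $\pi$, choose $U(\phi|y)=(1-\frac1T)\nu(\phi|\pi,y)+\frac1{T|\Phi|}$. The expected log-ratio in $\Lambda_\rho$ is then at least
$$J_\nu(\pi)+\mathrm{KL}(\nu_\Phi,\rho)+\log(1-1/T)\ge J_\nu(\pi)-2/T.$$
By Lemma 12 and $\iota\ge8$, the value in step 1 is at most $v:=\mathsf{tdec}_\eta+4\iota/(\eta T)$.

Let $K\le T$ be the number of batches started. Since gaps are nonnegative, we may complete the last batch in the analysis. For $j\ge1$ we have $\Pr[n>j]\le\min\{1,\iota/j\}$, so the mean batch length satisfies $\bar n\le\iota\log(eT)$.

The event $\{k\le K\}$ is determined before batch $k$, and $n_k$ is independent of the past and of $\pi_k$. Hence $\bar n\,\mathbb EK=\mathbb E\sum_{k\le K}n_k\le2T$. With $\phi^\star=\phi(M^\star)$, the log-ratios telescope:
$$
\mathbb E[\mathrm{Reg}]\le\bar n\,\mathbb E\sum_{k\le K}g_{M^\star}(\pi_k)\le\bar n\Big(v\,\mathbb EK+\frac4\eta\mathbb E\log\frac{\rho_{K+1}(\phi^\star)}{\rho_1(\phi^\star)}\Big)\le2Tv+\frac{4\bar n\log|\Phi|}\eta .
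$$
Substituting $v$ and the bound on $\bar n$ finishes the proof. ∎

### B.3 Proof of Theorem 5

Choose $\nu$ such that
$$g_\nu(\pi)\ge\Delta+\tfrac1\eta\big(I_\nu(\pi)+W_\nu(\pi)\big)\quad\text{for all }\pi. \tag{3}$$
Let $\Phi'$ be the support of $\nu_\Phi$. Write $M_\phi=\mathbb E_{M\sim\nu(\cdot|\phi)}M$ and $\bar M=\mathbb E_{M\sim\nu}M$.

**Step 1: the potential.** A *subcoupling* is a nonnegative measure on $\Phi'\times\Phi'$ whose two marginals are at most $\nu_\Phi$. Every subcoupling extends to a coupling. Since $d_\nu^\pi\ge0$, the maximum over subcouplings is also $W_\nu(\pi)$.

Linear programming duality gives $x,x':\Phi'\to[0,\infty)$ with $x(\psi)+x'(\phi)\ge d^\pi_\nu(\psi,\phi)$ and $\mathbb E_{\nu_\Phi}[x+x']=W_\nu(\pi)$. Since $d_\nu^\pi\le1$, the function $u_\pi=\min\{1,x+x'\}$ satisfies
$$u_\pi(\psi)+u_\pi(\phi)\ge d^\pi_\nu(\psi,\phi),\qquad\mathbb E_{\nu_\Phi}u_\pi\le W_\nu(\pi). \tag{4}$$

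**Step 2: the dominating problem.** It has one model $M'_\phi$ for each $\phi\in\Phi'$. Under $\pi$, this model emits $o'=(\pi,o,z,b,b')$ with reward $r(o)$. The following three parts are independent:

- The observation $o$ is drawn from $M_\phi(\cdot|\pi)$.
- The vector $z$ is uniform on $\{\pm1\}^{\Phi'}$, and $b$ is a sign with $\mathbb E[b|z]=z_\phi\sqrt{u_\pi(\phi)}$.
- The sign $b'$ has mean $\sqrt{u_\pi(\phi)}$.

Conditions 1 and 2 of Definition 1 hold with $\mu_{M'_\phi}=\nu(\cdot|\phi)$. We verify condition 3 under each assumption, with $B=H=N=1$.

For Assumption 1, take
$$\ell(\psi;o')=\tfrac14\big(b'+\sqrt{u_\pi(\psi)}-2bz_\psi\big)\in[-1,1].$$
Under $M'_\phi$, its mean is $0$ if $\psi=\phi$. Otherwise the mean is $\frac14(\sqrt{u_\pi(\phi)}+\sqrt{u_\pi(\psi)})$. By (4), the squared mean is at least $d^\pi_\nu(\psi,\phi)/16$.

For Assumption 2, let $e_\psi=z_\psi\sqrt{u_\pi(\psi)}$, let $\xi(\psi',\psi;o')=\frac14(b-e_{\psi'})^2$, and let $\mathcal T_{M'_\phi}\equiv\phi$. Then
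$$Z(\psi',\psi)=\tfrac14(e_\phi-e_{\psi'})(2b-e_\phi-e_{\psi'}).$$
Thus $\mathbb EZ=\frac14\mathbb E(e_\phi-e_{\psi'})^2$ and $\mathbb EZ^2\le4\mathbb EZ$. For $\psi\ne\phi$, the divergence is $\frac14(u_\pi(\phi)+u_\pi(\psi))\ge d_\nu^\pi(\psi,\phi)/4$.

Finally, define a reference model $M'_0$ with $o\sim\bar M(\cdot|\pi)$ and independent uniform $z,b,b'$. Let $\kappa_\phi(\pi)=\mathrm{KL}(M'_\phi(\cdot|\pi),M'_0(\cdot|\pi))$. A sign of mean $\theta$ has KL divergence at most $\theta^2$ from a uniform sign. So (3) and (4) give
$$\mathbb E_{\phi\sim\nu_\Phi}\kappa_\phi(\pi)\le I_\nu(\pi)+2W_\nu(\pi)\le2\eta\,g_\nu(\pi). \tag{5}$$

**Step 3: choosing a scale.** Put
$$\bar V=\max_\pi V_{\bar M}(\pi),\qquad \bar g(\pi)=\bar V-V_{\bar M}(\pi),\qquad a_\phi=V_\phi-\bar V,\qquad \bar a=\mathbb E_{\nu_\Phi}a_\phi.$$
Then $g_\nu=\bar a+\bar g$. Since $\min\bar g=0$, (3) gives $\bar a\ge\Delta$. Also,
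$$\int_{\bar a/2}^1\nu_\Phi(a_\phi\ge s)\,ds\ge\frac{\bar a}2,\qquad\int_{\bar a/2}^1\frac{ds}s\le L .$$
Hence some $a\in[\bar a/2,1]$ has $\nu_\Phi(a_\phi\ge a)\ge\bar a/(2La)$.

Let $\nu'$ be $\nu_\Phi$ conditioned on $a_\phi\ge a$, and let $c(\pi)=a+\bar g(\pi)\in[a,2]$. Since $g_\nu\le2c$, inequality (5) yields
$$\mathbb E_{\phi\sim\nu'}\kappa_\phi(\pi)\le\beta\,c(\pi),\qquad\beta=8\eta La/\bar a. \tag{6}$$
Set $R=1/(64\beta)$ and $t=\lceil R/a\rceil$. The hypothesis $\Delta\ge1024\eta L$ gives $R\ge2$, and therefore
$$t\le\frac{2R}a\le\frac1{64\eta L\Delta},\qquad\frac{R^2}t\ge\frac{Ra}2=\frac{\bar a}{1024\eta L}\ge1. \tag{7}$$

**Step 4: change of measure.** Fix a learner for horizon $t$. Let $\mathbb P_\phi$ and $\mathbb P_0$ be the laws of its transcript under $M'_\phi$ and $M'_0$. Let $\tau\le t$ be the first round with $\sum_{s\le\tau}c(\pi_s)\ge R$. This sum is at most $R+2\le2R$. Define
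$$A_\phi=\Big\{\sum_{s\le\tau}\kappa_\phi(\pi_s)\le\tfrac18\Big\}.$$
For every transcript, (6) shows that the sum in $A_\phi$ has $\nu'$-average at most $2\beta R=1/32$. Markov's inequality gives $\mathbb E_{\phi\sim\nu'}\mathbb P_0(A_\phi)\ge3/4$.

For fixed $\phi$, cut the transcript at the first round in which the running sum of $\kappa_\phi(\pi_s)$ exceeds $1/8$, if there is one. Keep that round's policy but not its observation. The cut transcript determines $A_\phi$. By the chain rule, its laws under $\mathbb P_\phi$ and $\mathbb P_0$ have KL divergence at most $1/8$.

Pinsker's inequality gives $\mathbb P_\phi(A_\phi)\ge\mathbb P_0(A_\phi)-1/4$. So some $\phi$ with $a_\phi\ge a$ has $\mathbb P_\phi(A_\phi)\ge1/2$.

For this $\phi$, Pinsker's inequality also gives
$$g_{M'_\phi}(\pi)=a_\phi+\bar g(\pi)+V_{\bar M}(\pi)-V_{M_\phi}(\pi)\ge c(\pi)-\sqrt{\kappa_\phi(\pi)/2}.$$
On $A_\phi$, Cauchy–Schwarz and (7) show that the regret through round $\tau$ is at least $R-\sqrt t/4\ge3R/4$. Gaps are nonnegative, so
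$$\mathbb E_\phi[\mathrm{Reg}]\ge\frac{3R}8\ge\frac3{256}\sqrt{\frac{t\Delta}{\eta L}}\ge\frac1{100}\sqrt{\frac{t\Delta}{\eta L}}.\qquad∎$$

**An MDP form of the hard problem.** Let the first action be $\pi$ and the next state be $(\pi,o,z,b')$. Let the final reward be $\frac12r(o)+\frac14(1+b)$. This preserves the information available to the learner and halves the gaps.

Under model $\phi$, the Bellman backup of every optimal $Q$-function in this class is $f_\phi$. The class is therefore Bellman complete. The second-step squared Bellman error of $\psi\neq\phi$ is $\frac1{16}(u_\pi(\phi)+u_\pi(\psi))$.

### B.4 Proof of Corollary 6

For the first claim, run Algorithm 1 on any dominating problem with parameter $\eta/16$, and apply Lemma 2.

For the second, set
$$x=\log(2T)/T\in[1/T,1],\qquad\Delta=101Cx^{1-\alpha},\qquad\eta=1/(T\Delta)\le1.$$
It suffices to show $\mathsf{tdec}_\eta\le\Delta$, since then $\mathrm{Bd}_{\mathsf{tdec}}(T)\le2T\Delta$.

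Suppose not. Then $\Delta<1$ and $\log2\le L\le\log(2T)$, so $\eta L\le x/\Delta$. Also $\Delta^2\ge101^2x$, which gives $\Delta\ge1024\eta L$. Theorem 5 supplies a horizon $t\le1/(64\eta L\Delta)\le T$ with
$$\sqrt{\Delta/(\eta L)}\le100\,C\,t^{\alpha-1/2}\le100\,C\,(\eta L\Delta)^{1/2-\alpha}.$$
Rearranging gives $\Delta^\alpha\le100C(\eta L)^{1-\alpha}\le100C(x/\Delta)^{1-\alpha}$. Hence $\Delta\le100Cx^{1-\alpha}$, a contradiction. ∎

## C Omitted Details in Section 5

Write $\phi_j$ for the infoset with champion $j$.

### C.1 Proof of Theorem 7

**(a)** Define $\nu$ as follows. Draw $i$ uniformly. Let the required entries $\sigma(c,c-i)$ be independent uniform signs, and let all other entries be zero.

Fix $\pi=(c,a)$. Then $g_\nu(\pi)=\frac12(1-1/m)\ge4/9$. The state $z$ is uniform and independent of $i$. The reward is a function of $z$ and $\mathbf 1\{a=i\}$. So $I_\nu(\pi)$ is at most the entropy of this indicator, which is at most $\log(em)/m$.

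Take $M=(i,\sigma)$ in the support of $\nu$. Suppose $j\notin\{i,c-i\}$ and $a\notin\{i,j\}$. Choose models $M_+,M_-\in\phi_j$ whose row $c$ agrees with that of $\sigma$, except that entry $c-j$ is set to $+1$ and $-1$ respectively when $c-j\ne j$. Since $\sigma(c,j)=\sigma(c,c-j)=0$, such models exist and
$$M(\cdot|\pi)=\tfrac12M_+(\cdot|\pi)+\tfrac12M_-(\cdot|\pi).$$

This forces $\bar D^\pi(\phi_j\|M)=0$. Under Assumption 1, it follows by linearity. Under Assumption 2, the difference $\xi_h(\psi',\phi_j;o)-\xi_h(\phi_j,\phi_j;o)$ has nonnegative mean under $M_\pm$ for every $\psi'$. It therefore has nonnegative mean under $M$. Taking $\psi'=\mathcal T_M\phi_j$ shows that the divergence is at most zero.

The divergence also vanishes when $j=i$. Hence $P_\nu(\pi)\le3/m$, and $I_\nu(\pi)+P_\nu(\pi)\le3\log m/m$.

If $\eta\ge15\log m/m$, Lemma 3 gives $\mathsf{dig}_\eta\ge\frac49-\frac15\ge\frac15$. Otherwise $1/\eta>m/(15\log m)$. This proves the bound for $\mathsf{dig}$, and hence for $\mathsf{dec}^\Phi$. For $\mathsf{odec}$, use the same $\nu$ with $\rho=\nu_\Phi$.

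**(b)** Here $B=N=1$ and $H=2$. Under policy $(c,a)$, the first-step average Bellman error of $\phi_j$ is $-\sigma(c,j)/4$. If $a=i\neq j$, the second-step error is $-1/2$. So every $M\in\phi_i$ and $j\ne i$ satisfy
$$\bar D^{(c,a)}(\phi_j\|M)\ge\tfrac1{32}\mathbf 1\{j=c-i\}+\tfrac18\mathbf 1\{a=i\}.$$

Fix $\nu$, let $w_i=\nu_\Phi(\phi_i)$, and choose $a$ to maximize $w_a$. Then $g_\nu(c,a)=(1-w_a)/2$ for every $c$. The independent coupling gives $W_\nu(c,a)\ge w_a(1-w_a)/8$.

Now put mass $\min\{w_i,w_{c-i}\}$ on each pair $(\phi_{c-i},\phi_i)$. This is a subcoupling. Averaging over $c$ gives
$$\max_cW_\nu(c,a)\ge\frac1{32m}\sum_{i\ne j}\min\{w_i,w_j\}\ge\frac1{32m}\sum_{i\ne j}\frac{w_iw_j}{w_a}\ge\frac{1-w_a}{32mw_a}.$$
For the maximizing $c$, the geometric mean of the two bounds gives
$$W_\nu(c,a)\ge\frac{1-w_a}{16\sqrt m}=\frac{g_\nu(c,a)}{8\sqrt m}.$$
Thus $\mathsf{tdec}_\eta=0$ for $\eta\le1/(8\sqrt m)$. Theorem 4 gives the regret bound.

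**(c)** Let $S=\{(x,x^2):x\in\mathbb F_q\}$, the classical Sidon set (cf. Erdős and Turán, 1941). The values $x+y$ and $x^2+y^2$ determine $xy$, and hence $\{x,y\}$. So each $c\in G$ is the sum of at most one unordered pair from $S$.

For $i\in S$, let $M_i$ have champion $i$. Set $\sigma(c,j)=1$ if $j\notin S$ or $j=c-i\neq i$, and set $\sigma(c,j)=0$ otherwise. Let a reference MDP have table $\mathbf 1\{j\notin S\}$ and no reward.

Say that $(c,a)$ *touches* $i\in S$ if $a=i$ or $c-i\in S\setminus\{i\}$. A policy touches at most three elements. If it does not touch $i$, it has the same observation law in $M_i$ as in the reference.

Within $t=\min\{T,\lfloor q/6\rfloor\}$ rounds, at most $q/2$ elements are touched. So some $i$ is untouched with probability at least $1/2$ under the reference. That event has the same probability under $M_i$, and on it the regret is at least $t/2$. ∎

### C.2 Proof of Lemma 8

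Always play $c=0$. If some coordinate $j$ of $z$ has been constant in all previous episodes, play $a=-j$ for one such $j$. Otherwise play $a=0$.

When $i\ne0$, coordinate $-i$ is constant and all others are uniform. When $i=0$, all coordinates are uniform. After $s$ episodes, the probability of a wrong action is at most $\min\{1,m2^{1-s}\}$. These probabilities sum to $O(\log m)$.

For domination, assign to a model with champion $i$ the distribution $\nu(\cdot|\phi_i)$ from part (a). Values agree. For condition 2, resample every coordinate of $z$ uniformly, but keep $z_a$ when the reward is positive.

For condition 3, fix $j\ne i$. The first-step squared errors in the full class are at least those in the subclass. The second-step errors agree unless $a=j$. In that case their squares lie in $[\frac1{16},\frac9{16}]$ in both classes. ∎

## D Omitted Details in Section 6

### D.1 Proof of Theorem 9

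By Lemma 3, some $\nu$ satisfies
$$g_\nu(\pi)-\frac{10n}\eta\big(I_\nu(\pi)+P_\nu(\pi)\big)\ge\mathsf{dig}_{\eta/(20n)}\quad\text{for all }\pi. \tag{8}$$
Draw $\phi_1,\dots,\phi_n$ independently from $\nu_\Phi$, and let $\hat\nu=\frac1n\sum_i\nu(\cdot|\phi_i)$. Put $\lambda=\log(4|\Pi|)$.

Fix $\pi$ and omit it from the notation. We prove three bounds, each failing with probability at most $e^{-\lambda}$. Recall that for i.i.d. $X_i\in[0,1]$, Markov's inequality applied to $e^{\mp\sum_iX_i}$ gives each of
$$\sum_iX_i\ge\frac n2\mathbb EX_1-\lambda,\qquad\sum_iX_i\le2n\,\mathbb EX_1+\lambda$$
with probability at least $1-e^{-\lambda}$.

**The gap.** The first inequality gives $g_{\hat\nu}\ge g_\nu/2-\lambda/n$.

**The mutual information.** Use $M_\phi$ and $\bar M$ as in Appendix B.3. For every law $Q$, we have $I_{\hat\nu}\le\frac1n\sum_i\mathrm{KL}(M_{\phi_i},Q)$. Taking $Q=(1-\frac1n)\bar M+\frac1{n^2}\sum_iM_{\phi_i}$ gives
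$$I_{\hat\nu}\le\frac2n+\frac1n\sum_i\min\{\mathrm{KL}(M_{\phi_i},\bar M),\,2\log n\}.$$
The summands are i.i.d., lie in $[0,2\log n]$, and have mean at most $I_\nu$. The second inequality gives
$$I_{\hat\nu}\le2I_\nu+(2\lambda\log n+2)/n.$$

**The transport term.** Call a set of ordered pairs from $[n]$ a *matching* if no index appears twice. Give the pair $(i,j)$ weight $d_{ij}=d_\nu^\pi(\phi_i,\phi_j)$. Let $X$ be the largest total weight of a matching.

Every coupling of $\hat\nu_\Phi$ with itself lifts to a coupling of the uniform law on $[n]$ with itself. By Birkhoff's theorem, $nW_{\hat\nu}$ is the largest weight of a permutation. Fixed points have weight zero. The remaining arcs form disjoint cycles and split into three matchings. Hence $nW_{\hat\nu}\le3X$.

We bound $X$ by the counting argument of Erdős and Tetali (1990). We have $2^d\le1+d$ on $[0,1]$, and subsets of matchings are matchings. Therefore
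$$2^X\le\sum_{\text{matchings }F}\ \prod_{(i,j)\in F}d_{ij}.$$
Disjoint pairs have independent weights of mean $P_\nu$. There are at most $n^{2k}/k!$ matchings of size $k$. So $\mathbb E\,2^X\le e^{n^2P_\nu}$. Markov's inequality gives $X\le(n^2P_\nu+\lambda)/\log2$, and hence
$$W_{\hat\nu}\le5nP_\nu+5\lambda/n .$$

**Combining the bounds.** Since $3|\Pi|e^{-\lambda}<1$, some sample satisfies all three bounds for all $\pi$. For that sample, (8), $\eta\le1$ and $n\ge3$ give
$$\min_\pi\Big\{g_{\hat\nu}-\frac{I_{\hat\nu}+W_{\hat\nu}}\eta\Big\}\ge\frac12\mathsf{dig}_{\eta/(20n)}-\frac{10\lambda\log n}{n\eta}.$$
The left side is at most $\mathsf{tdec}_\eta$, which proves the first claim.

For the second, take $n=T$:
$$\mathrm{Bd}_{\mathsf{dig}}(T^2)\le2T^2\mathsf{tdec}_\eta+\frac{20\lambda T\log T+20T}\eta\le40\lambda T\log T\,\Big(T\,\mathsf{tdec}_\eta+\frac1\eta\Big).$$
Taking the infimum over $\eta\le1$ finishes the proof. ∎

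### D.2 The dependence on $\log|\Pi|$

Modify the tournament so that $c$ ranges over all involutions of $G$, with $c(i)$ in place of $c-i$. Then $\log|\Pi|=O(m\log m)$. The proof of Theorem 7(a) is unchanged.

Given $\nu$, sort the weights as $w_{(1)}\ge w_{(2)}\ge\cdots$. Let $c$ pair consecutive elements, and let $a$ have the largest weight. The subcoupling from part (b) gives
$$W_\nu(c,a)\ge\tfrac2{32}\big(w_{(2)}+w_{(4)}+\cdots\big)\ge\tfrac1{32}\big(1-w_{(1)}\big)=\tfrac1{16}g_\nu(c,a).$$
Thus $\mathrm{Bd}_{\mathsf{tdec}}(T)\le16$ for all $T$. At $T=\sqrt m$, the two average-regret bounds in Theorem 9 differ by a factor $\Omega(\sqrt m/\log m)$.

### D.3 Proof of Theorem 10

The first step has a single action and leads to a state $z\in\{\pm1\}^m$. The second step has actions $a\in[m]$, and we take $\Pi=[m]$. There are $m+1$ models, each forming its own infoset.

- In $M_i$, for $i\in[m]$, coordinate $z_i$ is uniform and the other coordinates equal $1$. The reward is $\mathbf 1\{a=i\}(2+z_i)/4$.
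- In $M_0$, the state is uniform and the reward is zero.

For $j\in[m]$, we have $V_{\phi_j}=1/2$ and $\bar D^a(\phi_j\|M_0)=\frac18\mathbf 1\{a=j\}$. Take $\rho$ uniform on $\phi_1,\dots,\phi_m$, and take $\nu$ concentrated on $M_0$. This gives $\mathsf{odec}_\eta\ge\frac12-\frac1{8m\eta}$.

For distinct $i,j\in[m]$, the first step gives $\bar D^a(\phi_j\|M_i)\ge1/32$. Given $\nu$, let $w_i=\nu(M_i)$ and $s=\sum_{i\ge1}w_i$. Choose $a\in[m]$ to maximize $w_a$. Then $g_\nu(a)=(s-w_a)/2$, and
$$P_\nu(a)\ge\frac{s^2-\sum_{i\ge1}w_i^2}{32}\ge\frac{s(s-w_a)}{32}\ge\frac{g_\nu(a)^2}8 .$$
By Lemma 3, $\mathsf{rdec}_\eta\le\max_g\{g-g^2/(16\eta)\}=4\eta$. ∎
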